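# Inconsistency as the Only Loss: Completeness and Uniqueness for Probabilistic Dependency Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many standard loss functions equal the inconsistency of a probabilistic dependency graph (PDG), and many inequalities between them can be proved by editing such graphs. We show that the edits determine the loss. For PDGs over finite variables, we list six rules, none of which mentions a divergence, a logarithm, or an optimization problem. We prove that they derive every true inequality between inconsistencies, up to an arbitrarily small slack that cannot be removed. Consequently, every continuous loss that respects the rules is a monotone function of inconsistency. Numerical confidences can be derived as well: if edges carry only the names of their sources, then every additive loss that respects the five qualitative rules and vanishes on consistent beliefs is a unique mixture of inconsistencies. Finally, we show that an inequality holds for all choices of conditional distributions exactly when it is an average of graph homomorphisms, and that deciding this is NP-complete when confidences are finite.

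## 1 INTRODUCTION

A learning system is shaped by its loss function, so one would like to have reasons for choosing it. Richardson (2022) proposed to obtain those reasons from a model. One writes down one's beliefs as a probabilistic dependency graph, or PDG (Richardson and Halpern 2021), and takes the loss to be the graph's *inconsistency*. Cross entropy, regularizers, Rényi divergences and the ELBO all arise this way, and inequalities between them acquire short pictorial proofs. The proposal has since been supplied with inference algorithms (Richardson, Halpern, and De Sa 2023) and a general account of training (Richardson et al. 2026).

Yet inconsistency is itself a formula that somebody chose. It compares beliefs with a joint distribution using relative entropy, in a particular direction, then adds the results with weights and minimizes. Each of these decisions could have been made differently. The case for this formula as a "universal" loss has rested largely on the range of examples that it reproduces. A skeptic may reply that the arbitrary choice has only been moved into the semantics.

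Our main goal is to show that there was no choice to make. We isolate six rules for editing a set of beliefs. They say, for instance, that forgetting a belief cannot increase the loss, and that believing $p(X)$ and $q(Y|X)$ is the same as believing their product. We prove that these rules are *complete* for inequalities between inconsistencies (Theorem 2). It follows that any continuous loss that respects them is a monotone function of inconsistency (Theorem 4). We do not assume that the loss is additive, that it scores edges separately, or that it involves a joint distribution at all.

Two further results address the remaining ingredients of the proposal. Theorem 5 derives numerical confidences from assumptions that contain none. Theorem 6 characterizes the inequalities that hold for every choice of conditional distributions, as variational bounds and data-processing inequalities do.

There is a long tradition of characterizing measures of discrepancy. Relative entropy has been characterized as an updating principle (Shore and Johnson 1980; see also Trésor, van de Laar, and de Vries 2026) and as a functor (Baez and Fritz 2014). Additive divergences satisfying data processing are mixtures of Rényi divergences (Mu et al. 2021; Haapasalo 2025). Sarkis and Zanasi (2026) give complete diagrammatic axioms for KL and Rényi divergences between two stochastic matrices. All of these compare objects of the same type. A PDG may contain any number of conditional beliefs about overlapping variables, with cycles and hidden variables. For knowledge bases of that kind, rationality postulates have been used to assess candidate measures (Thimm 2009), but we know of no earlier uniqueness or completeness theorem.

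## 2 PRELIMINARIES

A *variable* on a finite set $\Omega$ is a function $X:\Omega\to\mathcal V(X)$ into a finite set, not necessarily onto. We also write $\Omega$ for the identity variable. A conditional probability distribution (cpd) $p(T|S)$ gives a distribution on $\mathcal V(T)$ for each value of $S$. It is unconditional if $S$ is constant. Its *likelihood* is the function $p(\omega):=p(T(\omega)\mid S(\omega))$. Logarithms are natural.

**Definition 1.** A PDG $\mathcal M$ consists of a finite nonempty set $\Omega$ of *possible worlds* and a finite family of edges. Each edge $a$ has a source variable $S_a$, a target variable $T_a$, a cpd $p_a(T_a|S_a)$ whose likelihood is positive on $\Omega$, and a confidence $\beta_a\in(0,\infty)$. □

A PDG as usually drawn takes this form when $\Omega$ is the set of joint settings to which no edge assigns probability zero. Conversely, every object of Definition 1 can be drawn, using a node $\Omega$ with deterministic edges to the variables. Treating a loss as a real function of these objects builds in two assumptions: it disregards impossible worlds, and it is finite if some world is possible. As in Richardson (2022), infinite confidence is a limit. Appendix A discusses this limit and the structural weights $\alpha$ and $\gamma$.

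For a distribution $\mu$ on $\Omega$, let

$$d_a(\mu):=\mathbb E_\mu\log\frac{\mu(T_a|S_a)}{p_a(T_a|S_a)}=\mathbb E_\mu\log\frac1{p_a}-\mathrm H_\mu(T_a\mid S_a).\tag{1}$$

This is nonnegative and continuous in $\mu$. The *inconsistency* of $\mathcal M$ is

$$⟪\mathcal M⟫:=\min_\mu\sum_a\beta_a\,d_a(\mu).$$

By compactness, it is continuous in the cpds and confidences. We call $\mathcal M$ *consistent* if some $\mu$ makes every $d_a$ zero.

**Definition 2** (The Rules). Write $\mathcal M\vdash\mathcal N$ if $\mathcal N$ is obtained from $\mathcal M$ by finitely many of the following edits.

- **R1. Delete an edge.**
- **R2. Drop an ignored input.** Replace $p(T|S)$ by $p'(T|S')$ at the same confidence, if $S'$ is a function of $S$ and $p(\cdot\mid S(\omega))=p'(\cdot\mid S'(\omega))$ for all $\omega$.
- **R3. Drop a constraint.** For a PDG $\mathcal N$ on $\Omega$ and a map $\pi:\Omega'\to\Omega$, let $\pi^*\mathcal N$ be the PDG on $\Omega'$ obtained by composing every variable with $\pi$. Replace $\pi^*\mathcal N$ by $\mathcal N$.
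- **R4. Chain rule.** Edges $p(T|S)$ and $q(U|S,T)$ are interchangeable with the single edge $p(T|S)q(U|S,T)$, all three having the same confidence. The joint target may be written $(T,U)$ or $(U,T)$.
- **R5. Add a new variable.** Given a variable $S$ and any cpd $p(T|S)$, pass to the worlds $\{(\omega,t):p(t\mid S(\omega))>0\}$, keep the old edges, and add $p$ with any confidence.
- **R6. Pool confidences.** Two copies of an edge with confidences $\beta$ and $\zeta$ are interchangeable with one copy of confidence $\beta+\zeta$. □

When $\pi$ is injective, R3 admits more worlds, as when we stop insisting that $X_1=X_2$. When $\pi$ is surjective, it discards distinctions that no edge mentions. Apart from R2, these rules formalize the steps in Lemma 1 and Figure 2 of Richardson (2022). Their soundness is routine.

**Lemma 1** (Soundness). *If $\mathcal M\vdash\mathcal N$, then $⟪\mathcal M⟫\ge⟪\mathcal N⟫$.*

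Proofs are collected in Appendix B.

## 3 THE VISUAL LANGUAGE IS COMPLETE

Suppose that you observe an event to which you had assigned probability $e^{-f}$, where $f\ge0$ is a function of a variable $W$. We represent this by an edge with source $W$, whose target has values $\{\mathtt t,\mathtt f\}$ but equals $\mathtt t$ in every world, and whose cpd gives $\mathtt t$ probability $e^{-f}$. We call this edge a *toll* and write it $[f\mid W]_\beta$, where $\beta$ is its confidence. It is the cost gadget of Richardson (2022, §9).

For a constant $c\ge0$, let $\mathcal M\oplus c$ be $\mathcal M$ together with $[c\mid\Omega]_1$. Then $⟪\mathcal M\oplus c⟫=⟪\mathcal M⟫+c$. For small $\varepsilon$, passing to $\mathcal M\oplus\varepsilon$ amounts to observing something that was nearly certain.

**Theorem 2** (Completeness). *For all PDGs $\mathcal M$ and $\mathcal N$,*

$$⟪\mathcal M⟫\ge⟪\mathcal N⟫\quad\Longleftrightarrow\quad\mathcal M\oplus\varepsilon\vdash\mathcal N\ \text{ for every }\varepsilon>0.$$

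The two PDGs need have no variables or edges in common. Each derivation is finite and starts from a single copy of $\mathcal M$. The slack $\varepsilon$ is necessary, even for strict inequalities (Proposition 8).

The main step shows that the rules can exchange any cpds for any others, provided that a toll covers the difference in every world.

**Lemma 3** (Exchange). *Suppose $\mathcal M$ and $\mathcal M'$ have rational confidences and differ only in their cpds, $p_a$ and $q_a$ respectively. If $c,c'\ge0$ satisfy*

$$c+\sum_a\beta_a\log\frac1{p_a(\omega)}\ \ge\ c'+\sum_a\beta_a\log\frac1{q_a(\omega)}\qquad\text{for all }\omega,\tag{2}$$

*then $\mathcal M\oplus(c+\varepsilon)\vdash\mathcal M'\oplus c'$ for every $\varepsilon>0$.*

The idea is rejection sampling: $p$ followed by one acceptance test is equivalent to $q$ followed by another. The difficulty is that the first test may require a large toll, which is refunded only afterwards, and we may have only $\varepsilon$ to spend. So we use R6 to cut the PDG into thin slices, and exchange one slice at a time, reusing the refund.

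For example, take $p(X)$ and $q(X)$ with confidence 1, and let $\mu=\sqrt{pq}/Z$ be their normalized geometric mean. Then

$$\log\tfrac1p+\log\tfrac1q=2\log\tfrac1Z+2\log\tfrac1\mu.$$

Lemma 3 turns the two conflicting beliefs into two copies of $\mu$ and a toll of twice their Bhattacharyya distance. Convex duality provides such an exchange for every PDG. A second exchange builds $\mathcal N$ out of the resulting toll.

**Remark 1.** A lone toll with cpd $p$ has inconsistency $\min_w\log(1/p(\mathtt t|w))$. For binary $W$, this is zero at $p(\mathtt t|\cdot)=(1,\frac12)$ and at $(\frac12,1)$, but positive at their midpoint. So inconsistency is not in general quasi-convex in a cpd, which answers a question as stated by Richardson et al. (2026, §3).

## 4 INCONSISTENCY AS THE ONLY LOSS

Now suppose that someone rejects (1), but agrees that forgetting a belief, restating it, or describing a new variable cannot increase the conflict in a set of beliefs. What losses remain available?

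A *loss* is any real-valued function $L$ on PDGs. It *respects* a rule if applying the rule never increases $L$. It is *continuous* if it is continuous in the cpds when the worlds, variables and confidences are fixed.

**Theorem 4** (Uniqueness). *A loss $L$ is continuous and respects R1–R6 if and only if*

$$L(\mathcal M)=g\big(⟪\mathcal M⟫\big)\quad\text{for all }\mathcal M,$$

*for some continuous nondecreasing $g:[0,\infty)\to\mathbb R$.*

Thus the use of relative entropy, its direction, the weighted sum, and the minimum over joint distributions are all consequences of the rules. Only the scale is left open, and it is easily fixed.

**Corollary 4.1.** *Let $L$ be continuous and respect R1–R6.*

1. *If $L$ is additive over PDGs on disjoint sets of variables, it is a nonnegative multiple of inconsistency.*
2. *If $L$ gives the value $\log(1/p(x))$ to a belief $p(X)$ of confidence 1 together with an observation $X=x$, it equals inconsistency.*

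So a modeler who accepts the rules, continuity, and log loss for a single observation is committed to every loss that Richardson (2022) obtains as the inconsistency of a finite PDG. These include the Rényi divergences of order in $(0,1)$ and, as limits, KL divergence, the ELBO and the $\beta$-VAE objective. Anyone who wants a different loss for the same model must give up one of those assumptions. Appendix A shows some alternatives that then appear.

The argument has a precedent in thermodynamics. Lieb and Yngvason (1999) derive a unique entropy from an accessibility relation, using axioms that allow systems to be split and vanishingly small perturbations to be ignored.

## 5 CONFIDENCES FROM ADDITIVITY

Rule R6 presupposes that confidence is a number that adds. We now remove this assumption.

Fix a finite nonempty set $\Lambda$ of labels, such as $\{\mathtt{data},\mathtt{simulator},\mathtt{network}\}$. A *labeled PDG* is as in Definition 1, except that each edge carries a label $\lambda_a\in\Lambda$ in place of a confidence. Rules R1–R5 still make sense, reading "label" for "confidence". For $\beta$ in the simplex $\Delta\Lambda$, put

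$$⟪\mathcal M^\beta⟫:=\min_\mu\sum_a\beta_{\lambda_a}d_a(\mu).$$

If $\mathcal M$ and $\mathcal N$ have the same labeled set of edges, their *product* $\mathcal M\otimes\mathcal N$ describes the two situations side by side. Its worlds, sources and targets are pairs, and its cpds are products. A loss is *additive* if $L(\mathcal M\otimes\mathcal N)=L(\mathcal M)+L(\mathcal N)$. For two distributions on one variable, this is the usual additivity of divergences.

**Theorem 5** (Representation). *A loss on labeled PDGs respects R1–R5, vanishes on consistent PDGs, and is additive if and only if*

$$L(\mathcal M)=\int_{\Delta\Lambda}⟪\mathcal M^\beta⟫\,\mathrm d\nu(\beta)\quad\text{for all }\mathcal M,$$

*for some finite nonnegative Borel measure $\nu$. This measure is unique.*

No continuity is assumed. An agent whose loss has these properties behaves as though it placed numerical confidences in its sources, was possibly uncertain about them, and measured its expected inconsistency. Confidences thus have a status like that of subjective probabilities in decision theory.

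**Corollary 5.1.** *The extreme rays of this cone of losses are exactly those spanned by the inconsistencies $\mathcal M\mapsto⟪\mathcal M^\beta⟫$. If all edges carry the same label, every such loss is a multiple of inconsistency.*

Theorem 5 is modeled on the mixture theorem of Mu et al. (2021), but neither contains the other. Theirs concerns pairs of distributions and includes Rényi orders of 1 and above, which our finiteness assumption excludes. Ours concerns arbitrary networks of conditional beliefs.

## 6 INEQUALITIES THAT HOLD FOR ALL CPDS

The derivations of Theorem 2 depend on the numbers in the cpds. A variational bound is useful because it holds whatever those numbers are. We now characterize inequalities of this kind exactly, with no slack.

Fix finitely many *sorts* and *symbols*. Each symbol has a list of input sorts and a nonempty list of output sorts, and is declared stochastic or deterministic. An observation is a deterministic symbol without inputs. A *diagram* $\mathcal D$ has finitely many sorted nodes and edges $f(\mathbf y|\mathbf x)$, where $\mathbf x$ and $\mathbf y$ are tuples of nodes and each edge has a confidence in $(0,\infty)$. Symbols and nodes may be repeated.

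An *interpretation* $I$ gives each sort a finite nonempty set and each symbol a cpd, degenerate if the symbol is deterministic. This yields a PDG $\mathcal D^I$, whose inconsistency we take to be $\infty$ if no world is possible.

We put $\mathcal D$ in a normal form that preserves all its inconsistencies. Repeatedly identify the outputs of edges with the same deterministic symbol and the same inputs. Then pool identical edges, and add an isolated node of each sort.

Next we apply R5 in every possible way. Introduce an operation $f_j$ for the $j$th output of each symbol $f$. The nodes of $\mathcal D$ are *terms*. For a tuple $\mathbf t$ of terms of the right sorts, $f_j(\mathbf t)$ is a *new term*, with one exception: if $f$ is deterministic and $\mathcal D$ contains $f(\mathbf y|\mathbf t)$, then $f_j(\mathbf t):=y_j$.

**Definition 3.** The *free extension* $\widehat{\mathcal D}$ has the terms as its nodes. Its *paid* edges are the stochastic edges of $\mathcal D$. Its *free* edges are $f(f_1(\mathbf t),\dots,f_k(\mathbf t)\mid\mathbf t)$, for all $f$ and $\mathbf t$. A *homomorphism* $h:\mathcal E\to\widehat{\mathcal D}$ is a sort-preserving map on nodes that sends each edge to an edge with the same symbol. Its *load* $\ell_a(h)$ on a paid edge $a$ is the total confidence of the edges sent to $a$. □

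**Theorem 6** (Uniform Inequalities). *For diagrams $\mathcal D$ and $\mathcal E$, the following are equivalent.*

1. *$⟪\mathcal D^I⟫\ge⟪\mathcal E^I⟫$ for every interpretation $I$.*
2. *Some finitely supported distribution over homomorphisms $h:\mathcal E\to\widehat{\mathcal D}$ satisfies $\mathbb E\,\ell_a(h)\le\beta_a$ for every paid edge $a$.*

*For rational confidences, deciding whether these conditions hold is NP-complete.*

To recover the data-processing inequality, let $\mathcal D$ consist of $p(X)$ and $q(X)$, and let $\mathcal E$ be

$$\xrightarrow{p}\boxed{X_1}\xrightarrow{f}\boxed{Y}\xleftarrow{f}\boxed{X_2}\xleftarrow{q}.$$

The homomorphism sends $X_1,X_2\mapsto X$ and $Y\mapsto f_1(X)$. In other cases averaging is needed. A directed triangle of edges $p(\cdot,\cdot)$ with confidence 1 is always at least as inconsistent as a two-edge path with confidence $3/2$. Each of the three homomorphisms overloads two edges, but their average does not.

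Theorem 6 descends from the homomorphism theorem of Chandra and Merlin (1977). Its averages are the *inverse fractional homomorphisms* that Carbonnel, Romero, and Živný (2022) use to compare valued constraint problems, and our separation argument follows theirs. The new obstacle is that cpds must be normalized. This is what creates the free edges, and it forces us to extract a finite counterexample from an infinite free extension.

Some restriction on the language is needed for decidability.

**Proposition 7.** *If edges may have ignored inputs and infinite confidence, then condition 1 of Theorem 6 is undecidable.*

## 7 FINAL REMARKS

The pictorial proofs of Richardson (2022) were offered as a benefit of defining loss by inconsistency. We have shown that they also justify the definition. They prove every true comparison up to an arbitrarily small slack, and up to rescaling they are sound for no other continuous loss.

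Two limitations remain. Our variables are finite, so Gaussian losses are covered only after discretization. We have also characterized only the quantitative half of PDG semantics. A corresponding characterization of the structural score $\mathit{IDef}$ remains open.

# A THE FINE PRINT

**The slack and continuity.** Neither can be dropped.

**Proposition 8.** *There are PDGs with $⟪\mathcal M⟫>⟪\mathcal N⟫$ but $\mathcal M\nvdash\mathcal N$. There is a discontinuous loss that respects R1–R6 and is not a function of inconsistency.*

**Dropping a rule.** Each of the following continuous losses respects all the rules but one, and none is a function of inconsistency.

- Without R4, replace $d_a(\mu)$ by the total variation distance between $\mu(S_a,T_a)$ and $\mu(S_a)p_a(T_a|S_a)$.
- Without R5, use $\min_\omega\sum_a\beta_a\log(1/p_a(\omega))$.
- Without R6, square all confidences before computing the inconsistency.

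The first and third distinguish the tolls $[1\mid\Omega]_2$ and $[2\mid\Omega]_1$. The second distinguishes a belief in a fair coin from no belief.

**Infinite confidence.** If a loss at infinite confidence is defined as the limit of its finite values, Theorem 4 extends to it, with $g(\infty):=\sup g$.

**Structural weights.** The $\gamma$-inconsistency adds $\gamma\big(\sum_a\alpha_a\mathrm H_\mu(T_a|S_a)-\mathrm H(\mu)\big)$ to the score before minimizing. Suppose that $0\le\gamma\alpha_a\le\beta_a$ for all $a$, which includes the factor-graph case. By (1), the $\gamma$-inconsistency plus $\gamma\log|\Omega|$ is the ordinary inconsistency of a PDG with three kinds of edges: each $p_a$ with confidence $\beta_a-\gamma\alpha_a$, each toll $[\log(1/p_a)\mid S_a,T_a]_{\gamma\alpha_a}$, and the uniform distribution on $\Omega$ with confidence $\gamma$. (Edges of confidence zero are omitted.) Through this translation, Theorem 2 also covers inequalities between log partition functions.

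# B PROOFS

## B.1 Soundness and Derived Rules

*Proof of Lemma 1.* R1 removes a nonnegative term from the score. R2 preserves the likelihood and cannot decrease the conditional entropy in (1). For R3, push $\mu$ forward along $\pi$. R4 preserves the score by the chain rule for entropy, and R6 preserves it trivially. For R5, the extension $\mu(\omega)p(t\mid S(\omega))$ has the same score as $\mu$. □

The next two lemmas apply inside any PDG. Except in Lemma 10(d,e), all edges involved have one common confidence or label, which we suppress, and R6 is not used.

A *tautology* is an edge whose likelihood is identically 1. Tautologies can be deleted by R1, and added by R5 followed by R3. Two edges have the same *shape* if their sources induce the same partition of $\Omega$, and their (source, target) pairs do too.

**Lemma 9.**

*(a) If $U=g(S,T)$, an edge $p(T|S)$ can be replaced by $\bar p(U|S)$, where $\bar p(\cdot|s)$ is the image of $p(\cdot|s)$ under $g(s,\cdot)$.*

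*(b) Edges with the same shape and likelihood are interchangeable.*

*Proof.* (a) Add the tautology that computes $U$ from $(S,T)$, and merge it with $p$ by R4. Split the result in the other order, into $\bar p(U|S)$ and some $q(T|S,U)$. Delete $q$.

(b) Apply (a) with $g(s,t):=\{\omega:S(\omega)=s,\ T(\omega)=t\}\in2^\Omega$. A nonempty value of $g(s,t)$ determines $t$, so $q$ is a tautology and every step is reversible. For an attained value $s$, the distribution $\bar p(\cdot|s)$ gives mass $p(\omega)$ to the set $U(\omega)$ whenever $S(\omega)=s$, and gives the remaining mass to $\emptyset$. So, up to reversible uses of R2, the edge $\bar p$ depends only on the shape and likelihood of $p$. □

**Lemma 10** (Tolls).

*(a) An edge $p(T|S)$ together with $[f\mid S,T]$ is interchangeable with an edge that has the shape of $p$ and likelihood $pe^{-f}$. If $f$ is a function of $S$, the same holds with $[f\mid S]$ in place of $[f\mid S,T]$.*

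*(b) The pair $[f\mid W],[g\mid W]$ is interchangeable with $[f+g\mid W]$. In particular, tolls can be lowered.*

*(c) If $W$ has $m$ values, then $p(T|S)$ together with $[\log m\mid\Omega]$ can be replaced by $p$ with $W$ as an additional ignored input.*

*(d) For rational $\beta$, the tolls $[f\mid W]_\beta$ and $[\beta f\mid W]_1$ are interchangeable.*

*(e) For every $\delta>0$, the pair $[f\mid W]_1,[\delta\mid\Omega]_1$ can be replaced by $[f\mid\Omega]_1$.*

*Proof.* (a) Merge by R4, with the toll second in the first case and first in the second. The toll's target is constant, so it changes no partition. Now apply Lemma 9(b).

(b) This is (a) when $p$ is a toll. To lower a toll, split off the excess and delete it.

(c) By Lemma 9(b), the toll is interchangeable with an edge with source $\Omega$, target $W$ and uniform cpd $u$. Reduce its source to $(S,T)$ by R2. Since $p(t|s)u(w)=u(w)p(t|s)$, R4 turns the two edges into $u(W|S)$ and a copy of $p$ with source $(S,W)$. Delete the former.

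(d) For a positive integer $n$, R6 and (b) show that $[f\mid W]_{n\zeta}$ is interchangeable with $[nf\mid W]_\zeta$. If $\beta=m/n$, both tolls in the statement are therefore interchangeable with $[mf\mid W]_{1/n}$.

(e) Choose a positive integer $n$ with $n\delta\ge\log|\Omega|$. By (d), pass to $[nf\mid W]_{1/n}$ and $[n\delta\mid\Omega]_{1/n}$. Lower the second toll to $\log|\Omega|$, and use (c) to obtain $[nf\mid\Omega]_{1/n}$. Apply (d) again. □

## B.2 Completeness and Uniqueness

*Proof of Lemma 3.* If there are no edges, then $c\ge c'$ and we lower the toll. Otherwise let $B:=\sum_a\beta_a$. Choose $C\ge\max_{a,\omega}|\log(q_a(\omega)/p_a(\omega))|$, and put

$$g_a:=C+\log\frac{q_a}{p_a}\ge0.$$

Then $g_a$ is a function of $(S_a,T_a)$, and $p_ae^{-C}=q_ae^{-g_a}$. Choose an integer $k$ with $(BC+\varepsilon/2)/k\le\varepsilon/2$, and define

$$r_j:=\Big(1-\frac jk\Big)c+\frac jk\,c'+\varepsilon-\frac{j\varepsilon}{2k}\ \ge\ \frac\varepsilon2\qquad(0\le j\le k).$$

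Use R6 to split each edge into $k$ slices of confidence $\beta_a/k$. We perform rounds $j=0,\dots,k-1$. Round $j$ begins with a reserve $[r_j\mid\Omega]_1$ and converts one slice of every edge. The initial reserve is $r_0=c+\varepsilon$, as given. Letters below refer to Lemma 10.

1. By (b), (d) and R2, withdraw a toll $[C\mid S_a,T_a]_{\beta_a/k}$ for each $a$. This costs $BC/k$ in total.
2. By two uses of (a), exchange that toll and a slice of $p_a$ for a slice of $q_a$ and the toll $[g_a\mid S_a,T_a]_{\beta_a/k}$.
3. By (d) and (e), convert the new tolls to $[\beta_ag_a/k\mid\Omega]_1$, withdrawing a further $\varepsilon/(2k)$ in total. Merge them into the reserve.

The choice of $k$ ensures that the reserve covers both withdrawals. By (2), $\sum_a\beta_ag_a\ge BC+c'-c$ in every world. So the new reserve is everywhere at least

$$r_j-\frac{BC}k-\frac\varepsilon{2k}+\frac{BC+c'-c}k=r_{j+1},$$

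and we lower it to this constant. After the last round, pool the slices of each $q_a$, and lower $r_k=c'+\varepsilon/2$ to $c'$. □

We need two facts about the minimization that defines inconsistency. They are a form of the familiar duality for conditional entropies (compare Globerson and Jaakkola 2007).

**Lemma 11.** *Let $v=⟪\mathcal M⟫$.*

*(a) For every $\eta>0$, there are strictly positive cpds $q_a(T_a|S_a)$ with $\sum_a\beta_a\log(q_a/p_a)\ge v-\eta$ in every world.*

*(b) If $\mu$ attains $v$ and $q_a=\mu(T_a|S_a)$, then $\sum_a\beta_a\log(q_a/p_a)=v$ on the support of $\mu$.*

*Proof.* (a) Let $G\subseteq\mathbb R^\Omega$ consist of the vectors bounded above by $\sum_a\beta_a\log(q_a/p_a)$ for some strictly positive cpds $q_a$. This set is nonempty and downward closed, and it is convex because $\log$ is concave. Suppose that it omits the constant vector $v-\eta$. Then some nonzero $\mu$ satisfies $\mu\cdot g\le(v-\eta)\,\mu\cdot\mathbf 1$ for all $g\in G$. Downward closure forces $\mu\ge0$, so we may take $\mu$ to be a distribution. Letting each $q_a$ tend to $\mu(T_a|S_a)$ gives $\sum_a\beta_ad_a(\mu)\le v-\eta$, a contradiction.

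(b) Let $A$ be the support of $\mu$. On positive vectors $m\in\mathbb R^A$, consider the smooth function

$$J(m)=\sum_a\beta_a\sum_{s,t}m(s,t)\log\frac{m(s,t)}{m(s)\,p_a(t|s)}.$$

Here $(s,t)$ ranges over the values of $(S_a,T_a)$ on $A$, and $m(s,t)$ and $m(s)$ are marginal sums. At $\mu$, the derivative of $J$ with respect to $m(\omega)$ is $\sum_a\beta_a\log(q_a(\omega)/p_a(\omega))$. Since $\mu$ minimizes $J$ subject to $\sum_\omega m(\omega)=1$, these derivatives are all equal. Their average under $\mu$ is $v$. □

*Proof of Theorem 2.* The right side implies the left by Lemma 1. Conversely, suppose $⟪\mathcal M⟫\ge⟪\mathcal N⟫$, and put $\eta:=\varepsilon/4$.

Rules R6 and R1 can lower any confidence. Round the confidences of $\mathcal M$ slightly down, and those of $\mathcal N$ slightly up, to rational numbers. By continuity, it suffices to derive $\mathcal N$ from $\mathcal M\oplus4\eta$ when confidences are rational and

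$$w:=⟪\mathcal N⟫\le⟪\mathcal M⟫+\eta.$$

*From $\mathcal M$ to a toll.* Lemma 11(a) gives cpds with $\sum_a\beta_a\log(q_a/p_a)\ge w-2\eta$ everywhere. Apply Lemma 3 with $c=3\eta$, $c'=w+\eta$ and slack $\eta$. Delete the edges $q_a$. Make the toll's source constant by R2, and collapse the worlds to a point by R3. What remains is a single world with a toll of $w+\eta$.

*From the toll to $\mathcal N$.* Index the edges of $\mathcal N$ by $b$. Let $\mu$ attain $⟪\mathcal N⟫$, and let $A$ be its support. Use R5 to add a variable with distribution $\mu$ and confidence $1+\sum_b\beta_b$. By R3, we may identify the resulting worlds with $A$.

Split the new edge into copies with confidences 1 and $(\beta_b)_b$. The first copy has constant source and target $A$. Lemma 10(a), used twice with this copy, changes the toll's source from a constant to $A$. Delete this copy. By Lemma 9(a), the copy with confidence $\beta_b$ yields $\mu(S_b,T_b)$, and hence, by R4 and R1, the edge $q_b:=\mu(T_b|S_b)$.

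By Lemma 11(b), on $A$ we have

$$w+\sum_b\beta_b\log\frac1{q_b}=\sum_b\beta_b\log\frac1{p_b}.$$

So Lemma 3, with $c=w$, $c'=0$ and slack $\eta$, exchanges the cpds $q_b$ for the cpds $p_b$ of $\mathcal N$. Deleting the toll leaves the restriction of $\mathcal N$ to $A$. Apply R3 to the inclusion of $A$ in the worlds of $\mathcal N$. □

*Proof of Theorem 4 and Corollary 4.1.* Every loss of the stated form is continuous, and respects the rules by Lemma 1. Conversely, suppose that $L$ is continuous and respects the rules. If $⟪\mathcal M⟫\ge⟪\mathcal N⟫$, Theorem 2 gives $L(\mathcal M\oplus\varepsilon)\ge L(\mathcal N)$ for all $\varepsilon>0$. As $\varepsilon\to0$, the left side tends to $L(\mathcal M\oplus0)$. This equals $L(\mathcal M)$, because a zero toll is a tautology. Hence $L(\mathcal M)\ge L(\mathcal N)$.

Let $g(c)$ be the loss of one world with a toll $c$ of confidence 1. That PDG has inconsistency $c$. So $L(\mathcal M)=g(⟪\mathcal M⟫)$, and $g$ is continuous and nondecreasing.

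In case 1 of the corollary, $g(x+y)=g(x)+g(y)$, so $g$ is linear. In case 2, $g(c)=c$. □

*Proof of Proposition 8.* Call a nonempty set $A\subseteq\Omega$ *closed* if, whenever $\omega\in A$ and $p_a(t\mid S_a(\omega))>0$, some $\omega'\in A$ has $S_a(\omega')=S_a(\omega)$ and $T_a(\omega')=t$. Every rule preserves the existence of a closed set. For R1, R2, R4 and R6, keep $A$. For R3, take $\pi(A)$. For R5, take all worlds that extend a world of $A$.

A PDG consisting of two distinct strictly positive distributions on one variable has a closed set, namely $\Omega$, and has positive inconsistency. A single world with a positive toll has no closed set, however small the toll. This proves the first claim. For the second, let $L$ be 0 on PDGs with a closed set and 1 on all others. □

## B.3 The Representation Theorem

*Proof of Theorem 5.* Each loss $⟪\mathcal M^\beta⟫$ respects R1–R5 and vanishes on consistent PDGs. It is also additive. Product distributions give one inequality, and the other follows from (1) and

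$$\mathrm H(T,T'\mid S,S')\le\mathrm H(T\mid S)+\mathrm H(T'\mid S').$$

These properties survive integration over $\beta$.

Now let $L$ have the three properties. We may pad any labeled PDG with tautologies whose source is $\Omega$ and whose target is constant. So additivity applies to any two labeled PDGs: an edge paired with such a tautology acquires the other factor's world as an ignored input.

*Step 1: PDGs made of tolls.* A *table* $x$ is a finite nonempty family of rows $x^j\in[0,\infty)^\Lambda$. Let $\mathcal T_x$ have the row indices as its worlds and, for each $\lambda$, a toll $[x_\lambda\mid\Omega]$ labeled $\lambda$. Put

$$\phi(x):=L(\mathcal T_x),\qquad h_x(\beta):=\min_j\beta\cdot x^j=⟪\mathcal T_x^\beta⟫.$$

Let $x+y$ be the table of all sums $x^j+y^i$. Then $h_{x+y}=h_x+h_y$. Also $\phi(x+y)=\phi(x)+\phi(y)$, by additivity and Lemma 9(b).

If every row $x^j$ dominates some row $y^{\pi(j)}$ coordinatewise, then lowering tolls and applying R2 and R3 gives $\mathcal T_x\vdash\mathcal T_y$. So $\phi(x)\ge\phi(y)$ in this case.

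Suppose only that $h_x\ge h_y$, and let $y$ have $m$ rows. By separation, each row of $x$ dominates a convex combination of rows of $y$. So each row of the $n$-fold sum of $x$ dominates $\sum_inw_iy^i$ for some probability vector $w$. Since $\sum_i\lfloor nw_i\rfloor\ge n-m$, it dominates a row of the $(n-m)$-fold sum of $y$. Thus $n\phi(x)\ge(n-m)\phi(y)$ for all $n>m$, and again $\phi(x)\ge\phi(y)$.

It follows that $\Phi(h_x-h_y):=\phi(x)-\phi(y)$ is well defined, additive and monotone on the vector space $H$ of such differences. As $H$ contains the constants, $\Phi$ is Lipschitz in the supremum norm, and hence linear.

The space $H$ contains the coordinate functions, so it separates points. It is a lattice, because

$$\min(h_x-h_y,\ h_z-h_w)=\min(h_{x+w},h_{z+y})-h_{y+w},$$

and concatenating two tables takes the minimum of their functions. By the Stone–Weierstrass theorem, $H$ is dense in $C(\Delta\Lambda)$. By the Riesz representation theorem, there is a unique finite nonnegative measure $\nu$ with

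$$\phi(x)=\int h_x\,\mathrm d\nu\quad\text{for all tables }x.\tag{3}$$

(This step is a version of the representation of monotone Minkowski-additive functionals; see Firey 1976.) It remains to show that the same $\nu$ works for an arbitrary $\mathcal M$.

*Step 2: conditioning on the type is cheap.* In $\mathcal M^{\otimes n}$, let $W$ be the *type*, or empirical distribution, of the world $\boldsymbol\omega\in\Omega^n$. It takes $m\le(n+1)^{|\Omega|}$ values. Let $\mathcal M_n$ be $\mathcal M^{\otimes n}$ with $W$ added as an ignored input to every edge.

By R2, $L(\mathcal M_n)\ge nL(\mathcal M)$. Conversely, Lemma 10(c) derives $\mathcal M_n$ from $\mathcal M^{\otimes n}$ together with one toll $[\log m\mid\Omega^n]$ per edge. By additivity and (3), each such toll adds at most $\nu(\Delta\Lambda)\log m$ to the loss. Therefore

$$L(\mathcal M_n)=nL(\mathcal M)+O(\log n).\tag{4}$$

*Step 3: separating beliefs from tolls.* For a type $\tau$, let $\Omega_\tau\subseteq\Omega^n$ be the set of worlds of that type. Let $u_{a,\tau}(T_a^n|S_a^n)$ be the conditional marginal of the uniform distribution on $\Omega_\tau$. These cpds form a consistent labeled PDG $\mathcal U_\tau$ on $\Omega_\tau$.

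Permutations of the coordinates act transitively on $\Omega_\tau$. So the likelihoods of $u_{a,\tau}$ and $p_a^n$ are constant there. The first is the number of sequences of type $\tau(S_a)$, divided by the number of type $\tau(S_a,T_a)$. The number of sequences of a type $\sigma$ over an alphabet of size $r$ lies between $(n+1)^{-r}e^{n\mathrm H(\sigma)}$ and $e^{n\mathrm H(\sigma)}$ (Csiszár and Körner 2011, Chapter 2). Hence, by (1),

$$f_a(\tau):=\log\frac{u_{a,\tau}}{p_a^n}=n\,d_a(\tau)+O(\log n),\tag{5}$$

uniformly in $\tau$. Moreover $f_a(\tau)\ge0$. Indeed, for a source value attained on $\Omega_\tau$, the number $e^{-f_a(\tau)}$ is the total probability that $p_a^n$ gives to the targets that accompany it in $\Omega_\tau$.

By Lemma 10(a), $\mathcal M_n$ is interchangeable with the PDG $\mathcal M'_n$ that has, for each $a$, the edge $u_{a,W}(T_a^n\mid S_a^n)$ with source $(S_a^n,W)$ and the toll $[f_a(W)\mid S_a^n,W]$.

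*Step 4: only the tolls matter.* Define a table $x$ with one row for each type, by $x^\tau_\lambda:=\sum_{a:\lambda_a=\lambda}f_a(\tau)$. We claim that $L(\mathcal M_n')=\phi(x)$.

In $\mathcal M'_n$, delete the edges $u_{a,W}$, reduce the sources of the tolls to $W$, and merge tolls with equal labels. Add zero tolls for any unused labels. Applying R3 to the map $W$ gives $\mathcal T_x$. So $L(\mathcal M'_n)\ge\phi(x)$.

For the reverse inequality, form the product $\mathcal P:=\mathcal T_x\otimes\bigotimes_\sigma\mathcal U_\sigma$ over all types $\sigma$. Pair the edges $a$ of the factors $\mathcal U_\sigma$ with one another, and use padding everywhere else. Each $\mathcal U_\sigma$ is consistent, so $L(\mathcal P)=\phi(x)$.

A world of $\mathcal P$ is a tuple $(\tau,(\boldsymbol\omega_\sigma)_\sigma)$, and $\tau$ is part of the source of every edge. By Lemma 9(a), we may reduce the target of edge $a$ to its $\tau$th component, $T_a^n(\boldsymbol\omega_\tau)$. Its cpd becomes $u_{a,\tau}(\cdot\mid S_a^n(\boldsymbol\omega_\tau))$, so R2 reduces its source to $(S_a^n(\boldsymbol\omega_\tau),\tau)$. Split the tolls into their summands $f_a(\tau)$, reduce their sources likewise, and delete those with unused labels. The result is $\pi^*\mathcal M'_n$ for the map $\pi(\tau,(\boldsymbol\omega_\sigma)_\sigma):=\boldsymbol\omega_\tau$. By R3, $\phi(x)\ge L(\mathcal M'_n)$, which proves the claim.

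Combining the claim with (3), (4) and (5) gives

$$L(\mathcal M)=\int\min_\tau\sum_a\beta_{\lambda_a}d_a(\tau)\ \mathrm d\nu(\beta)+O\Big(\frac{\log n}n\Big).$$

As $n\to\infty$, the types become dense among distributions on $\Omega$. Each $d_a$ is uniformly continuous, so the integrand converges uniformly to $⟪\mathcal M^\beta⟫$. □

Corollary 5.1 follows because $\nu\mapsto L$ is a linear bijection of cones, and the extreme rays of the cone of measures are spanned by point masses.

## B.4 Uniform Inequalities

We need a finite substitute for the algebra of terms. Results of this kind are known in database theory as finite controllability (Gogacz and Marcinkowski 2013). We give a direct proof from the following theorem of Anbalagan et al. (2015, Theorem 4.4, with arcs reversed):

> For all $n,r\ge1$, there is a finite directed graph with no directed cycle of length at most $n$, in which every set of at most $r$ vertices has a common out-neighbor.

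**Lemma 12.** *For every $n\ge1$, the algebra of terms over $\mathcal D$ has a finite quotient $Q$ with the following properties.*

*(a) Each node of $\mathcal D$ is alone in its class.*

*(b) For every $U\subseteq Q$ with $|U|\le n$, there is a sort-preserving map $\rho$ from $U$ to terms that fixes nodes, and satisfies $\rho(u)=o(\rho(u_1),\dots,\rho(u_k))$ whenever $u=o(u_1,\dots,u_k)$ for an operation $o$ and elements $u,u_1,\dots,u_k\in U$.*

*Proof.* Take a directed graph as above, with $r$ at least the largest arity. Color the terms with its vertices as follows. Nodes are colored arbitrarily. The color of a new term is a common out-neighbor of the colors of its arguments, chosen as a function of those colors.

Write $t\sim_0t'$ if $t$ and $t'$ are the same node, or are new terms with the same outermost operation and color. Write $t\sim_{d+1}t'$ if $t\sim_0t'$ and, when they are new terms, their corresponding arguments are related by $\sim_d$. By induction, each $\sim_d$ has finitely many classes, and $\sim_{d+1}$ refines $\sim_d$.

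Each $\sim_d$ is a congruence. Suppose that $\mathbf t\sim_d\mathbf t'$ componentwise. If $o(\mathbf t)$ or $o(\mathbf t')$ is a node, then the arguments are nodes and $\mathbf t=\mathbf t'$. Otherwise $o(\mathbf t)\sim_{d+1}o(\mathbf t')$. Let $Q$ be the quotient by $\sim_n$. Then (a) holds.

For (b), identify $U$ with a set of representatives. The relations $\sim_0,\dots,\sim_n$ give $n+1$ successively finer partitions of a set with at most $n$ elements. So $\sim_d$ and $\sim_{d+1}$ agree on $U$ for some $d<n$. We define $\rho$ to be constant on the blocks of this partition.

- On the block of a node, $\rho$ is that node.
- On any other block containing some $u\sim_no(u_1,\dots,u_k)$ with all $u_i\in U$, put $\rho:=o(\rho(u_1),\dots,\rho(u_k))$.
- On each remaining block, $\rho$ is a node of the right sort.

The second clause is unambiguous. If the same block contains $u'\sim_no'(\mathbf u')$, then $o(\mathbf u)\sim_{d+1}o'(\mathbf u')$. Hence $o=o'$ and $u_i\sim_du'_i$ for all $i$.

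The recursion is also well founded. Color is constant on blocks, and in the second clause there is an arc from the color of each $u_i$ to the color of $u$. A circular definition would therefore give a directed cycle of length at most $n$.

Finally, the identity in (b) holds by definition when $u$ is a new term. If $u$ is a node and $u\sim_no(\mathbf u)$, then $o(\mathbf u)=u$. So all the $u_i$ are nodes, and $\rho$ fixes them. □

*Proof of Theorem 6.* **(2 ⇒ 1).** We may assume that $⟪\mathcal D^I⟫$ is finite. Let $\mu$ attain it. Only finitely many terms occur in the images of the homomorphisms or as their subterms. Extend $\mu$ to these terms in order of depth, sampling the outputs of each free edge from its cpd given its inputs. Then $d_e=0$ for every free edge $e$ involved. This includes the deterministic edges of $\mathcal D$, which hold in every possible world.

Each $h$ now induces a joint distribution on the nodes of $\mathcal E$, with score $\sum_a\ell_a(h)d_a(\mu)$. Averaging over $h$ gives

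$$⟪\mathcal E^I⟫\le\sum_a\mathbb E[\ell_a(h)]\,d_a(\mu)\le⟪\mathcal D^I⟫.$$

**(1 ⇒ 2).** Suppose that condition 2 fails. There are finitely many load vectors $\ell(h)$, and their convex hull is disjoint from $\{x:x\le\beta\}$. By separation, there are $c\ge0$ and $\delta>0$ such that

$$c\cdot\ell(h)\ge c\cdot\beta+\delta\quad\text{for every homomorphism }h.\tag{6}$$

After perturbing $c$ and reducing $\delta$, we may assume that every $c_a$ is positive. If there are no homomorphisms, any positive $c$ will do.

Take $Q$ from Lemma 12, with $n$ at least the number of nodes of $\mathcal E$. For large $K$, define an interpretation $I_K$ on the sorts of $Q$. A deterministic symbol is interpreted by its operations in $Q$. For a stochastic symbol $f$, give probability $e^{-Kc_a}$ to output $\mathbf y$ on input $\mathbf x$, for each paid edge $a=f(\mathbf y|\mathbf x)$. On every input $\mathbf u$, give all remaining probability to $(f_1(\mathbf u),\dots,f_k(\mathbf u))$. By Lemma 12(a), this tuple differs from the output of every paid edge.

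The point mass that assigns each node of $\mathcal D$ to itself shows that

$$⟪\mathcal D^{I_K}⟫\le K\,c\cdot\beta.$$

Now consider a possible world $\omega$ of $\mathcal E^{I_K}$, viewed as a map from the nodes of $\mathcal E$ to $Q$. It sends each edge either to a paid edge or to an instance of the operations of $Q$. Let $\rho$ be given by Lemma 12(b) for the image of $\omega$. Then $h:=\rho\circ\omega$ is a homomorphism. It sends edges of the first kind to the same paid edges, and edges of the second kind to free edges. By (6),

$$\sum_{e\in\mathcal E}\beta_e\log\frac1{p_e(\omega)}\ \ge\ K\,c\cdot\ell(h)\ \ge\ K(c\cdot\beta+\delta).$$

The conditional entropies in (1) are bounded independently of $K$, because $Q$ is fixed. So $⟪\mathcal E^{I_K}⟫\ge K(c\cdot\beta+\delta)-O(1)$, and this also holds if no world is possible. For large $K$, condition 1 fails.

**Membership in NP.** By Carathéodory's theorem, condition 2 needs at most $m+1$ homomorphisms, where $m$ is the number of paid edges. Each can be made small without changing its load. Process the terms in its image in order of depth. Keep the nodes, rebuild each new term whose arguments all lie in the image from their replacements, and replace every other new term by a node of its sort. This fixes paid edges and sends free edges to free edges.

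The resulting terms form a circuit with at most one gate per node of $\mathcal E$. So we can guess the homomorphisms, check them in polynomial time, and find their probabilities by linear programming.

**NP-hardness.** Use one stochastic symbol $p$, with no inputs and two outputs. Given a graph with $m\ge1$ edges and no isolated vertices, let $\mathcal E$ contain both orientations of each edge, with confidence 1. Let $\mathcal D$ contain both orientations of each edge of a triangle, with confidence $2m$. The extension $\widehat{\mathcal D}$ has one free edge, and its reverse is not an edge. So the homomorphisms are exactly the proper 3-colorings of the graph, and none of them exceeds the permitted load. □

*Proof of Proposition 7.* Li (2023, Theorem 3) proves that it is undecidable whether given statements $X_{U_i}\perp X_{V_i}\mid X_{W_i}$, for $1\le i\le l$, imply $X_{U_0}\perp X_{V_0}\mid X_{W_0}$ for all finitely supported random variables $X_1,\dots,X_k$.

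Give each $X_j$ its own sort. Let $\mathcal D$ contain an edge $p(X_1,\dots,X_k)$ and edges $g_i(X_{U_i}|X_{W_i})$ for $0\le i\le l$, all with infinite confidence. For $i\ge1$, give $g_i$ the ignored input $X_{V_i}$. Let $\mathcal E$ be the same diagram, except that $g_0$ also has the ignored input $X_{V_0}$.

Both inconsistencies are always 0 or $\infty$. The first is 0 exactly when $p$ satisfies the premises and the $g_i$ are its conditional marginals. In that case, the second is 0 exactly when $p$ satisfies the conclusion. So the inequality holds for every interpretation if and only if the implication is valid. □
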